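\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\cv}{cv}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Pen}{Pen}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\RMSE}{R_{\mathrm{MSE}}}
\newcommand{\RCI}{R_{\mathrm{CI}}}

\title{A Direct Proof of Bias-Variance Optimality\\ in Regularized Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

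\begin{document}
\maketitle

\begin{abstract}
  Armstrong, Koles\'ar and Kwon showed that, in a regression with bounded
  control coefficients, instrumenting with the residual from a penalized
  propensity score regression gives the smallest variance compatible with the
  resulting worst-case bias. Their proof rests on the theory of the modulus of
  continuity. We prove the theorem in full, for every seminorm penalty and every
  design, from one first-order condition and the Cauchy--Schwarz inequality. The
  argument also leads to the known efficiency bounds relative to nonlinear
  procedures, and it raises the guaranteed efficiency of the 95\% bias-aware
  confidence interval from 71.7\% to 77\%.
\end{abstract}

\section{Introduction}

Consider the problem of learning the coefficient $\beta$ in the regression
\begin{equation}\label{eq:model}
  Y=w\beta+Z\gamma+\varepsilon,
\end{equation}
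where $Y$ and $w$ are $n$-vectors and $Z$ holds $k$ controls. If $k$ is close to
$n$ or exceeds it, least squares says little about $\beta$, and some restriction
on $\gamma$ is needed. \citet{AKK}, henceforth AKK, impose a bound
$\Pen(\gamma)\le C$ on a seminorm of $\gamma$. Their main result, Theorem~2.1,
identifies the linear estimators that are efficient under this bound. One
regresses $w$ on $Z$ subject to a bound on the same seminorm, and instruments
for $w$ with the residual. The worst-case bias of this estimator has a closed
form, and no linear estimator with the same or smaller worst-case bias has lower
variance.

AKK prove this by showing that the constrained regression is equivalent to a
modulus of continuity problem, and then calling on general results about such
problems. We show that neither step is needed. Let $w=Z\pi+r$ be the
decomposition of $w$ into the fit and the residual from the constrained
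regression. Every estimator $a'Y$ with finite worst-case bias has $a'w=1$, so
that
\begin{equation}\label{eq:split}
  1=a'Z\pi+a'r.
\end{equation}
The first term is at most a fixed multiple of the worst-case bias, because a
multiple of $\pi$ is an allowed value of $\gamma$. The second is at most a fixed
multiple of the standard deviation, by the Cauchy--Schwarz inequality. When $a$
is a positive multiple of $r$, the second bound is tight, and the first-order
condition of the regression says that the first is tight as well. Starting from
these weights, one therefore cannot lower the variance without raising the bias.
Written out in full, the proof takes two paragraphs.

We then use this proof to derive the comparisons with nonlinear procedures in
Corollary~4.1 of AKK. For confidence intervals (CIs), we obtain a better
constant: at $\gamma=0$, every 95\% CI has expected length at least 77\% of the
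length of the best bias-aware CI. AKK use the bound 71.7\%, due to \citet{AK21}.
These comparisons are not needed for the proof of the main theorem.

The argument draws on ideas from several sources. The modulus approach is due to
\citet{IK85}, \citet{Donoho94} and \citet{Low95}, and was extended by
\citet{AK18}. It is the basis of the only earlier proof of the general theorem
that we know, and also of the recent ridge regression analog in \citet{KS25}.
The direction $(\beta,\gamma)=(1,-\pi)$ that underlies \eqref{eq:split} spans
the hardest one-dimensional subfamily of \citet{Donoho94}, who also locates the
worst-case bias by a variational argument. Bounding the two terms in
\eqref{eq:split} is a form of weak duality familiar from optimal recovery
\citep[see, e.g.,][Proposition~6]{FP23}. Our contribution is to observe that the
regression residual attains this bound by inspection, so that the general theory
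can be dropped.

Related calculations exist for particular penalties. \citet{Li82} treats ridge
regression. For the $\ell_1$ penalty, \citet{ZZ14} read off the bias factor of
the lasso residual from its Karush--Kuhn--Tucker conditions, which is a special
case of our first step. \citet{JM14} note that their variance minimization
program is dual to an $\ell_1$-penalized quadratic program, and
\citet[Appendix~A.6]{VO26} use stationarity conditions to connect a debiasing
program to the nodewise lasso. Duality between minimum-variance weights and
penalized propensity score estimation is also central to the literature on
balancing weights \citep{WZ20,BFHZ21}.

Section~\ref{sec:method} states the theorem, and Section~\ref{sec:efficiency}
gives its consequences for nonlinear procedures. Section~\ref{sec:comparison}
compares our proof with the original one. All proofs are in
Appendix~\ref{sec:proofs}.

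\section{Method}\label{sec:method}

We first fix notation, and then state the bias-variance problem and its
solution.

\subsection{Setup}

In \eqref{eq:model}, $w\in\R^n$ and $Z\in\R^{n\times k}$ are nonrandom, and
$\varepsilon\sim\ND(0,\sigma^2I_n)$ with known $\sigma>0$. There are no
conditions on $k$ or on the rank of $Z$. The coefficient $\beta$ ranges over
$\R$, and $\gamma$ ranges over
\begin{equation*}
  \Gamma=\{\gamma\in\mathcal{G}\colon\Pen(\gamma)\le C\},
\end{equation*}
where $\Pen$ is a seminorm on a subspace $\mathcal{G}\subseteq\R^k$ and
$0<C<\infty$. Arguments of $\Pen$ are always understood to lie in $\mathcal{G}$.
Since $\Pen$ may vanish at nonzero vectors, some controls may be left
unrestricted. We write $\norm{\cdot}$ for the Euclidean norm.

\subsection{Linear estimators and CIs}

The estimator $a'Y$ has standard deviation $\sigma\norm{a}$ and bias
$(a'w-1)\beta+a'Z\gamma$. The bias is unbounded unless $a'w=1$. If $a'w=1$, then
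by the symmetry of $\Gamma$, the worst-case absolute bias is
$\sup_{\gamma\in\Gamma}a'Z\gamma$. The efficient weights for a bias allowance
$B$ therefore solve
\begin{equation}\label{eq:tradeoff}
  \min_{a\in\R^n}\norm{a}^2\quad\text{s.t.}\quad
  \sup_{\gamma\in\Gamma}a'Z\gamma\le B,\qquad a'w=1.
\end{equation}

\begin{theorem}\label{thm:main}
  For $t>0$, let $\pi_t$ be any solution to
  \begin{equation}\label{eq:regression}
    \min_{\pi}\norm{w-Z\pi}^2\quad\text{s.t.}\quad\Pen(\pi)\le t,
  \end{equation}
  and let $r_t=w-Z\pi_t$. Assume that $r_t\ne0$ and $\Pen(\pi_t)>0$. Then
  $r_t'w>0$, and the estimator
  \begin{equation*}
    \hat\beta_t=a_t'Y,\qquad a_t=\frac{r_t}{r_t'w},
  \end{equation*}
  has standard deviation $\sd_t=\sigma\norm{a_t}$ and worst-case bias
  $C\overline B_t$, where
  \begin{equation}\label{eq:bias}
    \overline B_t=\frac{a_t'Z\pi_t}{\Pen(\pi_t)}.
  \end{equation}
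  The vector $a_t$ is the unique solution to \eqref{eq:tradeoff} with
  $B=C\overline B_t$.

  The same conclusions hold with $t$ as the denominator in \eqref{eq:bias}, and
  in that form they do not require $\Pen(\pi_t)>0$.
\end{theorem}

This is Theorem~2.1 of AKK, with the estimators indexed by $t$. We have added
uniqueness and the final sentence, since the proof in
Appendix~\ref{sec:proof-main} gives both at no extra cost.

Let $\cv_\alpha(b)$ be the $1-\alpha$ quantile of $\abs{\ND(b,1)}$. The error
$\hat\beta_t-\beta$ is normal with a mean of at most $C\overline B_t$ in
absolute value, so the bias-aware CI
\begin{equation}\label{eq:ci}
  \hat\beta_t\pm\cv_\alpha(C\overline B_t/\sd_t)\sd_t
\end{equation}
has coverage at least $1-\alpha$ throughout $\R\times\Gamma$. AKK choose $t$ to
minimize either the length of this CI or the worst-case mean squared error (MSE)
of $\hat\beta_t$.

\begin{remark}[Assumptions used]
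  The proof of Theorem~\ref{thm:main} uses only the mean and the covariance
  matrix of $\varepsilon$, and it does not use the finite dimension of
  $\mathcal{G}$. It thus applies unchanged to the partially linear model, in
  which $\gamma$ is a function and $Z$ evaluates it at the sample points,
  whenever \eqref{eq:regression} has a solution.
\end{remark}

\begin{remark}[The case $C=0$]
  The bias formula extends to $C=0$ by letting $C$ decrease to zero. The
  optimality claim does not, so the condition $C>0$, which is implicit in AKK,
  is needed. For instance, $w=(1,1)'$, $Z=(1,0)'$, $\Pen(\gamma)=\abs{\gamma}$
  and $t=1/2$ give $a_t=(1/3,2/3)'$, while the solution to \eqref{eq:tradeoff}
  at $C=0$ is $(1/2,1/2)'$.
\end{remark}

\section{Efficiency among nonlinear procedures}\label{sec:efficiency}

We next compare $\hat\beta_t$ and the CI in \eqref{eq:ci} with arbitrary
procedures. Assume that there is no $\gamma$ with $\Pen(\gamma)=0$ and
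$Z\gamma=w$, since otherwise $r_t=0$ for all $t$. Let
$\mathcal{T}=\{t>0\colon r_t\ne0\}$, take $t$ as the denominator in
\eqref{eq:bias}, and define
\begin{equation*}
  h_t=\frac{C}{t},\qquad
  \delta_t=\frac{h_t\norm{r_t}}{\sigma},\qquad
  d(u)=\min_{\gamma\in\Gamma}\frac{\norm{uw-Z\gamma}}{\sigma}.
\end{equation*}
Lemma~\ref{lem:path} checks that these quantities are well defined. Write
$\RMSE(\tilde\beta)$ for the worst-case MSE of an estimator $\tilde\beta$ over
$\R\times\Gamma$, and $\RCI$ for the infimum over $t\in\mathcal{T}$ of the
half-length in \eqref{eq:ci}. Let $\Phi$, $\phi$ and $z_{1-\alpha}$ be the
standard normal distribution function, density and $1-\alpha$ quantile.

For the MSE comparison we need a known fact about a single observation
$X\sim\ND(\theta,1)$. Let
$\rho(\tau)=\inf_f\sup_{\abs{\theta}\le\tau}E_\theta[(f(X)-\theta)^2]$, where
the infimum is over measurable $f$. \citet{DLM90} show, by a partly numerical
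argument, that
\begin{equation}\label{eq:dlm}
  \rho(\tau)\ge0.8\,\frac{\tau^2}{1+\tau^2}\qquad\text{for all }\tau>0.
\end{equation}
We use \eqref{eq:dlm} only for the constant in part~(ii) below.

\begin{corollary}\label{cor:efficiency}
  Let $\tilde\beta$ be any estimator.
  \begin{enumerate}
  \item[(i)] If $\tilde\beta$ has worst-case absolute bias $\tilde B$ and
    worst-case standard deviation $\tilde S$ over $\R\times\Gamma$, then
    \begin{equation*}
      \tilde B+\delta_t\tilde S\ge C\overline B_t+\delta_t\sd_t
      \qquad\text{for all }t\in\mathcal{T}.
    \end{equation*}
    Thus $\tilde B\le C\overline B_t$ forces $\tilde S\ge\sd_t$, and
    $\tilde S\le\sd_t$ forces $\tilde B\ge C\overline B_t$.
  \item[(ii)] The worst-case MSE satisfies
    \begin{equation*}
      \RMSE(\tilde\beta)\ge\sup_{t\in\mathcal{T}}\,(h_t/\delta_t)^2\rho(\delta_t)
      \ge0.8\inf_{t\in\mathcal{T}}\RMSE(\hat\beta_t).
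    \end{equation*}
  \item[(iii)] Suppose that $\tilde\beta\pm\tilde\chi$, with $\tilde\chi\ge0$
    possibly random, has coverage at least $1-\alpha$ throughout
    $\R\times\Gamma$. Then, for every $\beta$,
    \begin{equation*}
      E_{\beta,0}[\tilde\chi]\ge L:=\int_0^\infty\Phi(z_{1-\alpha}-d(u))\,du.
    \end{equation*}
    If $\alpha=0.05$, then $L\ge0.77\,\RCI$.
  \end{enumerate}
\end{corollary}

Parts~(i) and~(ii) are special cases of results of \citet{Low95} and
\citet{Donoho94}, and the bound $L$ is that of \citet{AK18}. AKK state these
bounds in their Corollary~4.1, with the design-specific constants expressed
through the modulus. To our knowledge, the constant $0.77$ is new.
\citet[Section~4.2]{AK21} describe their constant, $0.717$, as sharp in the
setting of moment condition models. Part~(iii) shows that it is not sharp in the
regression model. The next example shows that $0.77$ is close to the smallest
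possible value of $L/\RCI$.

\begin{example}
  Let $\alpha=0.05$, $z=z_{0.95}$, $\sigma=1$, $w=(1,M)'$ and $Z=(0,M)'$ with
  $M>0$, and take $\Pen(\gamma)=\abs{\gamma}$ and $C=z$. Weights with
  $a_1+Ma_2=1$ have worst-case bias $zM\abs{a_2}$ and standard deviation at
  least $\abs{a_1}$. Since $\cv_\alpha(b)\ge b+z$, it follows that $\RCI\ge z$.
  On the other hand, $d(u)^2=u^2+M^2\max\{\abs{u}-z,0\}^2$. By dominated
  convergence, $L\to\int_0^z\Phi(z-u)\,du=(0.77016\ldots)\,z$ as $M\to\infty$.
  Hence $0.77$ cannot be replaced by $0.7702$ in the inequality
  $L\ge0.77\,\RCI$.
\end{example}

\section{Comparison with the modulus approach}\label{sec:comparison}

The original proof of Theorem~\ref{thm:main} starts from the modulus
\begin{equation*}
  \omega(\delta)=\sup\{2\beta\colon\norm{w\beta+Z\gamma}\le\delta/2,\ \gamma\in\Gamma\}.
\end{equation*}
Lemma~B.1 of AKK shows that this problem and \eqref{eq:regression} both have
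solutions, and that the substitution $\pi=-\gamma/\beta$ carries solutions of
each to solutions of the other. The proof then takes three results from
\citet{Donoho94} and \citet{AK18}. The first says that estimators built from
solutions to the modulus problem are on the bias-variance frontier. The second
computes $\omega'(\delta)$, which normalizes these estimators. The third
identifies the parameter value at which their bias is largest.

Our proof has no second optimization problem, so there is no equivalence to
establish and no value function to differentiate. The normalization comes from
$a'w=1$, the worst-case bias comes from the first-order condition for
\eqref{eq:regression}, and optimality comes from \eqref{eq:split}. In contrast
to a derivation by Lagrangian duality, it also needs no multiplier, dual norm or
constraint qualification. This is why nonsmooth penalties, unrestricted controls
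and singular designs require no separate treatment.

The result is close to the textbook proof of the Gauss--Markov theorem. There,
unbiasedness removes the first term in \eqref{eq:split}, which leaves
$1\le\norm{a}\norm{r}$, with equality for least squares. Allowing for bias
amounts to keeping that term and bounding it.

\begin{appendices}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Write $\pi=\pi_t$ and $r=r_t$. Let $s>0$ be the denominator used in
\eqref{eq:bias}, either $\Pen(\pi)$ or $t$. In both cases, $\pi$ minimizes
$\norm{w-Z\gamma}^2$ over the convex set $\{\gamma\colon\Pen(\gamma)\le s\}$.
For $\gamma$ in this set, the function $u\mapsto\norm{r-uZ(\gamma-\pi)}^2$ on
$[0,1]$ is therefore smallest at $u=0$. Its derivative there is nonnegative,
which means that
\begin{equation}\label{eq:foc}
  r'Z\gamma\le r'Z\pi\qquad\text{whenever }\Pen(\gamma)\le s.
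\end{equation}
Taking $\gamma=0$ gives $r'w=\norm{r}^2+r'Z\pi>0$, so $a_t$ is a positive
multiple of $r$, with $a_t'w=1$. Put $h=C/s$. Since
$\Gamma=\{h\gamma\colon\Pen(\gamma)\le s\}$, \eqref{eq:foc} says that
$a_t'Z\gamma$ is maximized over $\Gamma$ at $\gamma=h\pi$. The worst-case bias
is thus $h\,a_t'Z\pi=C\overline B_t$, and the standard deviation is
$\sigma\norm{a_t}$.

Now let $a'w=1$. Since $w=Z\pi+r$ and $h\pi\in\Gamma$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:key}
  h=a'Z(h\pi)+h\,a'r\le\sup_{\gamma\in\Gamma}a'Z\gamma+h\norm{r}\norm{a}.
\end{equation}
By the first paragraph, equality holds at $a=a_t$. As $h\norm{r}>0$, it follows
that $\sup_{\gamma\in\Gamma}a'Z\gamma\le C\overline B_t$ implies
$\norm{a}\ge\norm{a_t}$, so $a_t$ solves \eqref{eq:tradeoff}. Every solution
makes \eqref{eq:key} an equality. It is therefore a multiple of $r$, and $a'w=1$
forces it to equal $a_t$.\qed

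\subsection{Proof of Corollary~\ref{cor:efficiency}}

We first record that $\delta_t$ moves continuously through all positive values.

\begin{lemma}\label{lem:path}
  For every $t>0$, \eqref{eq:regression} has a solution, and the residual $r_t$
  is unique and continuous in $t$. The minimum defining $d$ is attained, and $d$
  is even and convex, with $d(0)=0$ and $d(h_t)=\delta_t$. The map
  $t\mapsto\delta_t$ is a homeomorphism from $\mathcal{T}$ onto $(0,\infty)$.
\end{lemma}
\begin{proof}
  Let $N$ be the subspace on which $\Pen$ vanishes. Adding an element of $N$
  does not change $\Pen$, and $\Pen$ is a norm on any complement of $N$ in
  $\mathcal{G}$. Hence the convex symmetric set $K=Z\Gamma$ is the sum of the
  subspace $ZN$ and a compact set, and so it is closed. Let $\Pi$ be the
  Euclidean projection onto $K$, which is a continuous map. The fits allowed in
  \eqref{eq:regression} form the set $K/h_t$, so $r_t=w-\Pi(h_tw)/h_t$. Also,
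  $\sigma d(u)$ is the distance from $uw$ to $K$. These two facts give all
  claims but the last.

  Since $w\notin ZN$, we have $d(u)\to\infty$ as $u\to\infty$. By convexity,
  there is $h_0\ge0$ such that $d$ vanishes on $[0,h_0]$ and is continuous and
  strictly increasing on $[h_0,\infty)$. This gives the last claim.
\end{proof}

Fix $t\in\mathcal{T}$, and drop the subscript from $\pi_t$, $r_t$, $h_t$ and
$\delta_t$. Let $b=C\overline B_t/\sd_t\ge0$. The case of equality in
\eqref{eq:key}, with $s=t$, reads
\begin{equation}\label{eq:line}
  h=C\overline B_t+\delta\sd_t=(b+\delta)\sd_t.
\end{equation}
Since $Z\pi=w-r$, Lemma~\ref{lem:path} allows us to regard $b=b(\delta)$ as a
continuous function of $\delta\in(0,\infty)$. Following \citet{Donoho94}, we use
the submodel
\begin{equation}\label{eq:submodel}
  (\beta,\gamma)=(u,-u\pi),\quad\abs{u}\le h,
  \qquad\text{in which}\qquad Y\sim\ND(ur,\sigma^2I_n).
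\end{equation}
It lies in $\R\times\Gamma$ because $h\Pen(\pi)\le C$.

\paragraph{Part (i).}
We use the Cram\'er--Rao argument, as in \citet{Low95}. We may assume that
$\tilde B$ and $\tilde S$ are finite. Let $m(u)$ be the mean of $\tilde\beta$ in
\eqref{eq:submodel}. Under $u=0$, the estimator is square integrable, and the
likelihood ratio $\exp(u\,r'Y/\sigma^2-u^2\norm{r}^2/(2\sigma^2))$ is
differentiable in $u$ in mean square. Thus $m$ is differentiable, and for
$\abs{u}\le h$,
\begin{equation*}
  m'(u)=\cov_u(\tilde\beta,r'Y)/\sigma^2\le\tilde S\norm{r}/\sigma.
\end{equation*}
Therefore $2(h-\tilde B)\le m(h)-m(-h)\le2\delta\tilde S$, and the claim follows
from \eqref{eq:line}.

\paragraph{Part (ii).}
In \eqref{eq:submodel}, the statistic $r'Y/(\sigma\norm{r})\sim\ND(\theta,1)$ is
sufficient, and $\theta=u\delta/h$ ranges over $[-\delta,\delta]$. Conditioning
on this statistic does not increase the MSE, so
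$\RMSE(\tilde\beta)\ge(h/\delta)^2\rho(\delta)$. This is the first inequality.

For the second, \eqref{eq:line} and the identity
$(1+b^2)(1+\delta^2)=(b+\delta)^2+(b\delta-1)^2$ give
\begin{equation*}
  \RMSE(\hat\beta_t)=\frac{h^2(1+b^2)}{(b+\delta)^2}
  =\frac{h^2}{1+\delta^2}\bigl(1+g(\delta)^2\bigr),
  \qquad g(\delta)=\frac{b\delta-1}{b+\delta}.
\end{equation*}
By \eqref{eq:dlm}, we then have
$(h/\delta)^2\rho(\delta)\ge0.8\,\RMSE(\hat\beta_t)/(1+g(\delta)^2)$, so it
suffices to show that $\inf_\delta\abs{g(\delta)}=0$. The function $g$ is
continuous, and $-1/\delta\le g(\delta)\le\delta$ because $b\ge0$. If $g$ has no
zero, then either it is positive throughout and tends to zero as $\delta\to0$,
or it is negative throughout and tends to zero as $\delta\to\infty$.

\paragraph{Part (iii), lower bound.}
We use the method of \citet{Pratt61}, as in \citet{AK18}. Write
$z=z_{1-\alpha}$. For $u\in\R$, let $\gamma_u$ attain the minimum in $d(u)$. The
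means of $Y$ under $(\beta+u,-\gamma_u)$ and under $(\beta,0)$ are at distance
$\sigma d(u)$. Under the former, the CI contains $\beta+u$ with probability at
least $1-\alpha$. By the Neyman--Pearson lemma, it does so under the latter with
probability at least $\Phi(z-d(u))$. Integrating over $u\in\R$ gives
$E_{\beta,0}[2\tilde\chi]\ge2L$.

\paragraph{Part (iii), the constant.}
Let $\alpha=0.05$, write $\cv=\cv_\alpha$, and put
$I(\delta)=\int_0^\delta\Phi(z-v)\,dv$. By convexity, $d(u)\le\delta u/h$ on
$[0,h]$. Together with \eqref{eq:line}, this gives
\begin{equation*}
  L\ge\frac{h}{\delta}I(\delta)=\frac{(b+\delta)I(\delta)}{\delta}\sd_t.
\end{equation*}
Since $\RCI\le\cv(b)\sd_t$, it suffices to find one $\delta$ with
$F(\delta,b(\delta))\ge0$, where
\begin{equation*}
  F(\delta,b)=(b+\delta)I(\delta)-0.77\,\delta\cv(b).
\end{equation*}
By continuity, either $b(z)\ge1.3$, or $b(2z)\le1.3$, or $b(\delta)=1.3$ for
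some $\delta\in[z,2z]$. We check that $F>0$ in each case.

Differentiating $\Phi(\cv(b)-b)-\Phi(-\cv(b)-b)=0.95$ gives
$\cv'(b)=\tanh(b\cv(b))$. Hence $\cv$ is convex on $[0,\infty)$, with slope in
$[0,1)$. By symmetry of the normal distribution, $I(2z)=z$. We also use the
numerical values
\begin{equation*}
  z>1.6448,\quad
  \frac{I(z)}{z}=0.95+\frac{\phi(z)-\phi(0)}{z}>0.7701,\quad
  \cv(0)<1.96,\quad\cv(1.3)<2.945.
\end{equation*}
The last of these holds because
$\Phi(-1.645)+\Phi(-4.245)<0.049986+0.000012<0.05$.
\begin{enumerate}
\item Let $\delta=z$ and $b\ge1.3$. Then $\cv(b)<b+1.645$, so
  \begin{equation*}
    F(z,b)/z>0.7701\,(b+1.6448)-0.77\,(b+1.645)>0.
  \end{equation*}
\item Let $\delta=2z$ and $0\le b\le1.3$. The function
  $F(2z,b)/(2z)=z+b/2-0.77\cv(b)$ is concave in $b$. It exceeds $0.13$ at $b=0$
  and $0.02$ at $b=1.3$, so it is positive in between.
\item Let $b=1.3$ and $z\le\delta\le2z$. For $x\ge0$, we have
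  $2\Phi(-x)\le e^{-x^2/2}<2.51\,\phi(x)$. Since $b+\delta>2.9$,
  \begin{equation*}
    \partial^2F/\partial\delta^2=2\Phi(z-\delta)-(b+\delta)\phi(z-\delta)<0.
  \end{equation*}
  Thus $F(\cdot,1.3)$ is concave on $[z,2z]$. It is positive at both endpoints
  by the first two cases, and hence throughout.\qed
\end{enumerate}

\end{appendices}

\end{document}
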